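# A linear query lower bound for merit functions in stable oligopolistic markets

Claude

*Autonomous unpublished manuscript*

**Abstract** Under suitable monotonicity conditions, gap and D-gap functions for Ky Fan inequalities have no spurious stationary points, and each of their values needs one query to the bifunction. It is shown that no merit function retains both features under slightly weaker conditions, once the dimension is large. For every multiple $n$ of 16 and every $\delta\in(0,1)$, a finite family of Nash-Cournot markets is built with $n$ producers, concave quadratic costs and nearly linear demands. The markets miss the monotonicity conditions by at most $\delta$. Each has a unique, globally stable equilibrium and condition number $O(n^6/\delta)$. Yet any deterministic black-box rule that evaluates a smooth merit function with bounded sublevel sets, together with a continuous descent direction, needs at least $n/16$ queries per point. If the query points vary continuously, fewer queries force a spurious local minimizer, even when auxiliary variables are allowed. The first bound is tight up to a factor $O(\log(n/\delta))$ and the second up to a constant factor.

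**Keywords** Oligopoly · Ky Fan inequalities · merit function · descent algorithm · query lower bound

## 1 Introduction

A merit function is a nonnegative function that vanishes exactly at the solutions of an equilibrium problem. The best known are the regularized gap function (Fukushima, 1992) and the D-gap function (Peng, 1997), and many variants have been proposed (see, for instance, Pappalardo et al (2016)). Their values are computed from the data at a single point. Since they are not convex, some assumption has to exclude stationary points that are not solutions.

In their study of differentiated oligopolies with concave costs, Bigi and Passacantando (2017) isolated two properties of an abstract merit function that make a descent algorithm converge. Neither property mentions monotonicity. It enters only when they are checked for gap and D-gap functions, through the inequalities $\gamma+\tau/2>0$ and $\mu+\tau>0$ between moduli of monotonicity and convexity. Other works vary the merit function during the run (Zhu and Marcotte, 1993; Bigi et al, 2009), require monotonicity only along the descent direction (Li et al, 2025), or resort to global optimization (Lucidi et al, 2022). Projection and cutting plane methods need only a Minty-type stability of the equilibrium (Mertikopoulos and Zhou, 2019; Anagnostides et al, 2025). It is therefore natural to look for a merit function that brings stable problems into the descent scheme. The squared distance from the equilibrium would do, so the real question is how much information one evaluation requires.

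This paper answers the question for deterministic black-box rules. Suppose the above inequalities are relaxed by any $\delta>0$ and strong stability is assumed in exchange. Then the number of queries per evaluation jumps from one to at least $n/16$, for $n$ a multiple of 16. The bound covers all merit functions with bounded sublevel sets, with or without auxiliary variables, and it holds on markets with concave quadratic costs and nearly linear demands. Up to a logarithmic factor, the cheapest way to evaluate a valid merit function is to locate the equilibrium first.

Known lower bounds count the total number of queries of an algorithm (see, for instance, Hirsch et al (1989); Anagnostides et al (2025)). They do not give such a result, because a descent method may take any number of cheap iterations. The proof uses instead an adversary that has to be consistent only with the last few queries. This device comes from the game for resolution width of Atserias and Dalmau (2008) and from black-box separations of search problems from local search (Buresh-Oppenheim and Morioka, 2004). The adversary hides the places where three colours of a Sperner-type colouring meet. The closest result on such colourings is the hardness theorem of Gao et al (2024), whose mesh is exponentially small in the dimension. A different construction is given here, which defeats only bounded memory but has a polynomial mesh.

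Section 2 introduces stable problems and the query model. Section 3 builds the markets and proves the lower bounds. Section 4 provides the upper bounds.

## 2 Stable oligopolies and rules for merit functions

Producer $i$ of a market chooses a quantity $x_i\in[0,T_i]$ and earns $f_i(x)=x_ip_i(x)-c_i(x_i)$, where $p_i$ is its inverse demand and $c_i$ its cost. A market is identified with its Nikaido-Isoda bifunction $f(x,y)=\sum_i[f_i(x)-f_i(y_i,x_{-i})]$. With $C=\prod_i[0,T_i]$, its equilibria are the solutions of the Ky Fan inequalities

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\quad\forall y\in C. \tag{KFI}$$

In general, let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $f$ be continuously differentiable, with $f(x,x)=0$ and $f(x,\cdot)$ convex. Set $F(x)=\nabla_yf(x,x)$ and denote its Jacobian by $JF$. Then $x\in C$ solves (KFI) if and only if $\langle F(x),y-x\rangle\ge0$ for all $y\in C$.

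The scheme of Bigi and Passacantando (2017) asks for a continuously differentiable merit function $\psi$ on a closed set $X$ such that:

- (P1) $X$ is convex and $\psi$ has bounded sublevel sets on $X$;
- (P2) for some $\nu>0$ and continuous $d$ and $\sigma$, every $x\in X$ that is not a solution satisfies $x+d(x)\in X$ and $\langle\nabla\psi(x),d(x)\rangle\le-\nu\sigma(x)<0$.

A function $g$ is $\tau$-convex if $g-\tau\|\cdot\|^2/2$ is convex. The bifunction $f$ is $\gamma$-c-monotone, respectively $\mu$-$\nabla_{xy}$-monotone, if

$$f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge\gamma\|y-x\|^2,\qquad \langle\nabla_xf(x,y)-\nabla_xf(x,y'),y-y'\rangle\ge\mu\|y-y'\|^2$$

holds identically. Suppose each $f(x,\cdot)$ is $\tau$-convex with $\tau\ge0$, and $f$ is $\gamma$-c-monotone with $\gamma+\tau/2>0$. Theorem 2 of that paper shows that, for any $\alpha>-\tau$, the gap function

$$\varphi_\alpha(x)=\max\{-f(x,y)-\alpha\|y-x\|^2/2: y\in C\}$$

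is a continuously differentiable merit function on $C$ satisfying (P1) and (P2). The direction is $d(x)=y_\alpha(x)-x$, where $y_\alpha(x)$ is the maximizer. Its Theorem 3 gives a similar result for D-gap functions when $\mu+\tau>0$.

**Definition 1** Given $\theta>0$ and $\kappa\ge1$, $f$ is $(\theta,\kappa)$-stable if $F$ is differentiable, $F$ and $JF$ are Lipschitz on $\mathbb R^n$ with modulus $\kappa\theta$, and some $z=z_f\in C$ satisfies

$$\langle F(x),x-z\rangle\ge\theta\|x-z\|^2,\quad\forall x\in\mathbb R^n. \tag{1}$$

The number $\kappa$ is called the condition number. Letting $x$ tend to $z$ in (1) gives $F(z)=0$ and $\langle v,JF(z)v\rangle\ge\theta\|v\|^2$ for all $v$. Moreover, $z$ is the only solution of (KFI). Stable problems are easy to solve. If $x^+$ is the projection of $x-F(x)/(\kappa^2\theta)$ onto $C$, then (1) and $\|F(x)\|\le\kappa\theta\|x-z\|$ give

$$\|x^+-z\|^2\le(1-\kappa^{-2})\|x-z\|^2. \tag{2}$$

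A *query* at $\xi\in\mathbb R^n$ returns the germ of $f$ along $\{\xi\}\times\mathbb R^n$. That is, two bifunctions give the same answer exactly when they coincide on $U\times\mathbb R^n$ for some neighbourhood $U$ of $\xi$. One query thus reveals the whole function $f(\xi,\cdot)$ and all the derivatives of $f$ at the points $(\xi,y)$.

**Definition 2** A *$q$-query rule* for a class $\mathcal F$ of bifunctions consists of a nonempty closed convex set $X\subseteq\mathbb R^{n'}$, a continuous map $\pi:X\to\mathbb R^n$ and a deterministic procedure. Given $w\in X$, the procedure queries the unknown $f\in\mathcal F$ at points $\xi_1(f,w),\dots,\xi_q(f,w)$ and returns a number $\psi_f(w)\ge0$ and a vector $d_f(w)$. Each query point and the output may depend in any way on $w$ and the previous answers. Every $\psi_f$ must be continuous and have bounded sublevel sets. The rule is

- a) a *descent rule* if every $\psi_f$ is continuously differentiable, every $d_f$ is continuous, and $w+d_f(w)\in X$ and $\langle\nabla\psi_f(w),d_f(w)\rangle<0$ hold whenever $\pi(w)$ does not solve (KFI);
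- b) *regular* if every map $\xi_j(f,\cdot)$ is continuous.

The map $\pi$ extracts the candidate solution, so multipliers and other auxiliary variables are allowed. Any way of evaluating $\psi$ and $d$ in (P1)-(P2) on a fixed set $X$ is a descent rule with $\pi$ the identity. Gap and D-gap functions are regular 1-query rules. A rule may be tailored to the class $\mathcal F$, and its computing time is not restricted.

Determinism gives the following property.

- (L) Let $f,f'\in\mathcal F$ coincide on $U\times\mathbb R^n$, where $U$ is open and contains $\xi_1(f,w),\dots,\xi_j(f,w)$. Then the runs on $f$ and $f'$ at $w$ make the same first $j$ queries. They choose the same next query point if $j<q$, and they return the same output if $j=q$.

## 3 A lower bound for all merit functions

**Theorem 1** *There is an absolute constant $c_0$ with the following property. For any positive multiple $n$ of 16 and any $\delta\in(0,1)$, there is a finite family $\mathcal F$ of markets with $C=[0,2]^n$, costs $c_i(x_i)=2nx_i-x_i^2/2$ and smooth inverse demands such that:*

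- a) *prices are positive on $C$, and $|\partial p_i/\partial x_j+1|\le\delta$ everywhere for all $i,j$;*
- b) *for a common $\tau\in[1,2]$, every $f\in\mathcal F$ is $\tau$-convex in $y$, $\gamma$-c-monotone and $\mu$-$\nabla_{xy}$-monotone with $\gamma+\tau/2=\mu+\tau=-\delta$;*
- c) *every $f\in\mathcal F$ is $(\theta,\kappa)$-stable, for a common $\theta>0$ and $\kappa=c_0n^6/\delta$.*

*Furthermore, the following hold whenever $q<n/16$:*

- d) *there is no $q$-query descent rule for $\mathcal F$;*
- e) *for any regular $q$-query rule for $\mathcal F$, some $\psi_f$ has a local minimizer $w$ on $X$ with $\|\pi(w)-z_f\|\ge1/4$.*

Some nonlinearity of the demands is unavoidable, since one query reveals the whole bifunction of a market with linear demands and quadratic costs.

Throughout this section, let

$$m=n/2,\qquad M=m/4,\qquad h=1/(8m^2),\qquad v_i=e_i-\mathbf 1/m\in\mathbb R^m\quad(i=1,\dots,m),$$

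where $e_i$ is the $i$th unit vector and $\mathbf 1$ is a vector of ones. Notice that $\sum_iv_i=0$, $\|v_i\|\le1$ and $\|v_i\|_1\le2$.

### 3.1 Colourings of the lattice

Distances in $\mathbb Z^m$ are measured in the maximum norm. The set of lattice points within distance $r$ of $A$ is denoted by $N_r(A)$. The indices $1,\dots,m$ are called *colours*, and colour $i$ is *admissible* at $a\in\mathbb Z^m$ if $\langle v_i,a\rangle\le m^2$.

**Definition 3** A *tower* is a possibly empty sequence of finite sets $A_1,\dots,A_k\subset\mathbb Z^m$ with maps $\chi_j:A_j\to\{1,\dots,m\}$ such that

- (T1) $N_2(A_j)\subseteq A_{j+1}$ for $j<k$;
- (T2) $\chi_j(a)=\chi_j(a')$ whenever $a,a'\in A_j$ are within distance 2;
- (T3) $\chi_j(a)$ is admissible at $a$ for all $a\in A_j$.

The tower *covers* the subsets of $\bigcup_jA_j$. The *level* of a covered point $a$ is the least $j$ with $a\in A_j$, and its colour is $\chi(a)=\chi_j(a)$ for this $j$.

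**Lemma 1** *Suppose a tower covers $N_1(Q)$, where $Q\subset\mathbb Z^m$ is finite.*

- a) *At most $2|Q|$ levels and at most $2|Q|$ colours occur on $N_1(Q)$.*
- b) *If $|Q|<M$ and $a^*\in\mathbb Z^m$, then some tower covers $N_1(Q\cup\{a^*\})$ and gives the same colours on $N_1(Q)$.*

*Proof* a) For $a\in Q$, the set $N_1(\{a\})$ has diameter 2. If $j$ is its least level, (T1) shows that only the levels $j$ and $j+1$ can occur in it. By (T2), its points of equal level have equal colour.

b) Let $j_1<\dots<j_r$ be the levels that occur on $N_1(Q)$, so that $r\le2M-2$. Put $Q'=Q\cup\{a^*\}$ and

$$A'_l=A_{j_l}\cap N_{2l}(Q)\quad(l=1,\dots,r),\qquad A'_{r+1}=N_{2r+2}(Q').$$

For $l\le r$, let $\chi'_l$ be the restriction of $\chi_{j_l}$. These maps inherit (T2) and (T3). Condition (T1) holds because

$$N_2(A'_l)\subseteq N_2(A_{j_l})\cap N_{2l+2}(Q)\subseteq A'_{l+1}.$$

A point of $N_1(Q)$ of old level $j_l$ has new level $l$, so it keeps its colour. The last set contains $N_1(Q')$.

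It remains to define $\chi'_{r+1}$. Join two points of $A'_{r+1}$ when they are within distance 2. Each connected component is a union of at most $M$ cubes of diameter $4r+4$. Its diameter is therefore at most $M(4r+6)<8M^2=m^2/2$. Pick a point $a_0$ of the component and a colour $i$ with $\langle v_i,a_0\rangle\le0$, which exists since $\sum_iv_i=0$. As $\|v_i\|_1\le2$, this colour is admissible on the whole component. Giving it to all the points of the component ensures (T2) and (T3). □

The estimate on the diameter does not involve the old tower. The lemma can therefore be applied indefinitely, provided that points are dropped from $Q$ to make room for new ones.

### 3.2 The markets

Fix a smooth function $\phi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\phi(t-k)=1$. The functions

$$\phi_a(u)=\prod_{i=1}^m\phi(u_i/h-a_i),\qquad a\in\mathbb Z^m,$$

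form a partition of unity on $\mathbb R^m$, and $\phi_a(u)\ne0$ implies $\|u/h-a\|_\infty<1$.

A *target* is a vector $\zeta\in\{-1/2,1/2\}^m$ whose entries sum to zero. It satisfies $\|\zeta\|^2=m/4$ and $\langle v_i,\zeta\rangle=\zeta_i$. A lattice point $a$ is *remote* if $\|ha\|_\infty>m$. A *labelling* with target $\zeta$ is a map $b:\mathbb Z^m\to\mathbb R^m$ such that

- $b(a)=0$ at every remote point;
- at any other point, either $b(a)=\zeta$, or $b(a)=mv_i/2$ for a colour $i$ that is admissible at $a$ and has $\zeta_i=1/2$.

There are finitely many labellings. Each of them defines the smooth map

$$G(u)=u-\sum_a\phi_a(u)\,b(a).$$

**Lemma 2** *Any $u\in\mathbb R^m$ satisfies*

$$\langle G(u),u-\zeta\rangle\ge\|u-\zeta\|^2/2,\qquad\|G(u)\|\le5m\|u-\zeta\|.$$

*Moreover, $\|u-\zeta\|\ge1/4$ whenever $\phi_a(u)\neq0$ for some $a$ with $b(a)\ne\zeta$.*

*Proof* The vector $G(u)$ is a convex combination of the vectors $u-b(a)$ with $\phi_a(u)\ne0$. It is enough to prove the two inequalities for each of these vectors. This is trivial if $b(a)=\zeta$. The other two cases rely on the identity

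$$2\langle u,u-\zeta\rangle=\|u-\zeta\|^2+\|u\|^2-\|\zeta\|^2.$$

If $a$ is remote, then $b(a)=0$ and $\|u\|\ge m-h\ge2\|\zeta\|$. The identity gives the first inequality, and $\|u-\zeta\|\ge\|u\|/2\ge1/4$ gives the remaining claims.

If $b(a)=mv_i/2$, admissibility gives $\langle v_i,u\rangle\le h(m^2+2)\le1/4$. Hence $\langle v_i,\zeta-u\rangle\ge1/4$, and in particular $\|u-\zeta\|\ge1/4$. Therefore

$$\langle u-b(a),u-\zeta\rangle\ge\|u-\zeta\|^2/2-m/8+m/8,$$

and $\|u-b(a)\|\le\|u-\zeta\|+m\le5m\|u-\zeta\|$. □

To turn $G$ into a market, the producers are split into two groups that imitate each other, a standard device (see, for instance, McLennan and Tourky (2010)). Write $x=\mathbf 1+(s,u)$ with $s,u\in\mathbb R^m$. Set $K=26m^2$ and

$$H(x)=\big(K(s-u)+G(u),\ K(u-s)\big),\qquad z=\mathbf 1+(\zeta,\zeta).$$

Notice that $H(z)=0$ and $\partial H_i/\partial x_i=K$ for all $i$. Lemma 2 gives

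$$\begin{aligned}\langle H(x),x-z\rangle&=K\|s-u\|^2+\langle G(u),s-u\rangle+\langle G(u),u-\zeta\rangle\\&\ge(K-25m^2)\|s-u\|^2+\|u-\zeta\|^2/4\ \ge\ \|x-z\|^2/12,\end{aligned} \tag{3}$$

where the last step uses $\|x-z\|^2\le2\|s-u\|^2+3\|u-\zeta\|^2$.

The product form of $\phi_a$ yields $\sum_a|\partial_j\phi_a|=O(1/h)$ and $\sum_a|\partial_j\partial_l\phi_a|=O(1/h^2)$, with constants that depend only on $\phi$. Since $\|b(a)\|\le m/2$, the first and second partial derivatives of $G$ have norms $O(m^3)$ and $O(m^5)$. Hence there is an absolute constant $c$ such that $\|JH\|\le cm^4$ and $JH$ is Lipschitz with modulus $cm^6$. Put $\varepsilon=\delta/(cm^4)$, so that $\varepsilon K\le\varepsilon\|JH\|\le\delta$.

The family $\mathcal F$ has one market for each target and each labelling with that target. Its inverse demands are

$$p_i(x)=3n-\sum_jx_j-\varepsilon\big(H_i(x)-Kx_i/2\big).$$

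*Proof of Theorem 1 a), b), c)* The bound on the slopes follows from $\varepsilon\|JH\|\le\delta$. On $C$, the bound $\varepsilon|H_i(x)|\le\|x-z\|\le3\sqrt n/2$ gives $p_i(x)\ge n-3\sqrt n/2>0$. This proves a).

Differentiating the profits gives $\partial f_i/\partial x_i=n-\sum_jx_j-\varepsilon H_i(x)$. Thus $f_i$ is quadratic in $x_i$, with second derivative $-\tau$ for $\tau=1+\varepsilon K\in[1,2]$. Consequently,

$$f(x,y)=\langle F(x),y-x\rangle+\frac\tau2\|y-x\|^2,\qquad F(x)=\Big(\sum_jx_j-n\Big)\mathbf 1+\varepsilon H(x). \tag{4}$$

It follows that $\nabla_xf(x,y)=(JF(x)^T-\tau I)(y-x)-F(x)$. Since $\langle v,JF(x)v\rangle\ge-\delta\|v\|^2$ for all $v$, the two monotonicity conditions hold with $\gamma=-\delta-\tau/2$ and $\mu=-\delta-\tau$. This proves b).

Finally, $\sum_jz_j=n$ and (3) give

$$\langle F(x),x-z\rangle\ge\Big(\sum_jx_j-n\Big)^2+\frac\varepsilon{12}\|x-z\|^2.$$

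So (1) holds with $\theta=\varepsilon/12$. The Lipschitz moduli of $F$ and $JF$ are at most $n+1$ and $\varepsilon cm^6$, and both are $O(\theta n^6/\delta)$. This proves c). □

By (4), the iteration in (2) is $x^+=y_\alpha(x)$ with $\alpha=\kappa^2\theta-\tau$. Hence unit steps along the direction of the gap algorithm converge linearly on all these markets.

### 3.3 Hiding the equilibrium

For a finite set $Q\subset\mathbb Z^m$, consider the open set

$$U(Q)=\{\mathbf 1+(s,u):\ \|u/h-a\|_\infty<1\text{ for some }a\in Q\}.$$

At its points, $\phi_a(u)\ne0$ only for $a\in N_1(Q)$. By (4), the restriction of $f$ to $U(Q)\times\mathbb R^n$ is determined by the labels on $N_1(Q)$.

A market is *masked on $Q$* if some tower covers $N_1(Q)$ and $b(a)=mv_{\chi(a)}/2$ at every point $a\in N_1(Q)$ that is not remote. Every market is masked on the empty set, and a market masked on $Q$ is masked on the subsets of $Q$.

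**Lemma 3** *Suppose $f\in\mathcal F$ is masked on $Q$.*

- a) *Any $x\in U(Q)$ satisfies $\|x-z_f\|\ge1/4$.*
- b) *If $|Q|<M$ and $a^*\in\mathbb Z^m$, then some $f'\in\mathcal F$ is masked on $Q\cup\{a^*\}$ and coincides with $f$ on $U(Q)\times\mathbb R^n$.*

*Proof* a) No label on $N_1(Q)$ equals the target, so the last claim of Lemma 2 applies.

b) Let $Q'=Q\cup\{a^*\}$, and let $\chi'$ be the colouring provided by Lemma 1 b). By Lemma 1 a), it uses at most $2M=m/2$ colours on $N_1(Q')$. Choose a target $\zeta'$ with $\zeta'_i=1/2$ for all these colours. Define $b'(a)=0$ at remote points, $b'(a)=mv_{\chi'(a)}/2$ at the other points of $N_1(Q')$, and $b'(a)=\zeta'$ elsewhere. By (T3), $b'$ is a labelling with target $\zeta'$, and it agrees with $b$ on $N_1(Q)$. Its market has the required properties. □

Now fix a $q$-query rule for $\mathcal F$ with $q<n/16$, so that $2(q+1)\le M$. Put $\xi_0(f,w)=\pi(w)$. A point $\mathbf 1+(s,u)$ is *near* $a\in\mathbb Z^m$ if $\|u/h-a\|_\infty\le1/2$. Every point is near some lattice point.

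The pair $(f,w)$ is *blind* if there are lattice points $a_0,\dots,a_q$ such that each $\xi_j(f,w)$ is near $a_j$ and $f$ is masked on $Q=\{a_0,\dots,a_q\}$. The set $Q$ is called a *witness*. All the points $\xi_j(f,w)$ then lie in $U(Q)$, and $\|\pi(w)-z_f\|\ge1/4$ by Lemma 3 a).

**Lemma 4** *Suppose $f\in\mathcal F$ is masked on $Q$ with $|Q|\le q+1$, and let $w'\in X$. Then some $f'\in\mathcal F$ is masked on $Q$, coincides with $f$ on $U(Q)\times\mathbb R^n$ and makes $(f',w')$ blind.*

*Proof* Start from $f^0=f$ and $Q_0=Q$. For $j=0,\dots,q$, choose $a_j$ such that $\xi_j(f^j,w')$ is near $a_j$, and put $Q_{j+1}=Q_j\cup\{a_j\}$. Since $|Q_j|\le2q+1<M$, Lemma 3 b) provides a market $f^{j+1}$ that is masked on $Q_{j+1}$ and coincides with $f^j$ on $U(Q_j)\times\mathbb R^n$.

The market $f'=f^{q+1}$ is masked on $Q\cup\{a_0,\dots,a_q\}$, and it coincides with each $f^j$ on $U(Q_j)\times\mathbb R^n$. It remains to check that $\xi_j(f',w')=\xi_j(f^j,w')$ for all $j$. This is clear for $j=0$. If it holds for all the indices below $j$, then the queries to $f'$ before the $j$th lie in $U(Q_j)$, and (L) gives the equality for $j$. □

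Lemma 4 with $Q=\emptyset$ shows that blind pairs exist. Let

$$\psi^*=\inf\{\psi_f(w):(f,w)\text{ is blind}\}\ge0.$$

*Proof of Theorem 1 d)* By contradiction, suppose the rule is a descent rule. The sets

$$W_f=\{w\in X:\ \psi_f(w)\le\psi^*+1,\ \|\pi(w)-z_f\|\ge1/4\}$$

are compact and finitely many. Hence some $\eta>0$ satisfies $\langle\nabla\psi_f,d_f\rangle\le-2\eta$ on $W_f$ for all $f$. The function $(w,t)\mapsto\langle\nabla\psi_f(w+td_f(w)),d_f(w)\rangle$ is uniformly continuous on $W_f\times[0,1]$. So a single $t\in(0,1]$ satisfies

$$\psi_f(w+td_f(w))\le\psi_f(w)-t\eta,\quad\forall f\in\mathcal F,\ \forall w\in W_f. \tag{5}$$

Choose a blind pair $(f,w)$, with witness $Q$, such that $\psi_f(w)<\psi^*+\min\{1,t\eta\}$. Apply Lemma 4 to $w'=w+td_f(w)\in X$. By (L), the resulting market satisfies $\psi_{f'}(w)=\psi_f(w)$ and $d_{f'}(w)=d_f(w)$. It is masked on $Q$ and $\pi(w)\in U(Q)$, so Lemma 3 a) gives $w\in W_{f'}$. Applying (5) to $f'$ yields

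$$\psi_{f'}(w')\le\psi_f(w)-t\eta<\psi^*.$$

This is impossible because $(f',w')$ is blind. □

*Proof of Theorem 1 e)* Suppose the rule is regular. For each $f$, the set of all $w$ such that $(f,w)$ is blind is closed. Indeed, along a convergent sequence the points $\xi_j(f,w)$ converge, so $(a_0,\dots,a_q)$ is constant on a subsequence and also serves for the limit.

As $\mathcal F$ is finite and the sublevel sets are compact, $\psi^*$ is attained at some blind pair $(f,w)$. Let $Q$ be a witness. If $w'\in X$ is close enough to $w$, all the points $\xi_j(f,w')$ lie in the open set $U(Q)$. Taking $f'$ from Lemma 4 and using (L) gives

$$\psi_f(w')=\psi_{f'}(w')\ge\psi^*=\psi_f(w).$$

Thus $w$ is a local minimizer of $\psi_f$, and $\|\pi(w)-z_f\|\ge1/4$. □

Therefore, once $n>16$, the zero in the conditions $\gamma+\tau/2>0$ and $\mu+\tau>0$ cannot be replaced by a negative number for any 1-query rule, even if stability is assumed as well.

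## 4 Upper bounds

Both lower bounds are matched, or nearly matched, on the whole class of stable problems. The first construction below uses the exchange step of LP-type algorithms (Matoušek et al, 1996). The second uses the classical method of centres of gravity; cutting planes with a margin are applied to Minty problems by Anagnostides et al (2025).

**Theorem 2** *Suppose the diameter of $C$ is at most $D$, where $D\ge1$. For given $\theta$ and $\kappa$, the class of all $(\theta,\kappa)$-stable bifunctions admits*

- a) *a regular $(n+2)$-query rule on $X=C^{n+3}$ such that every local minimizer $w$ of $\psi_f$ satisfies $\psi_f(w)=0$ and $\pi(w)=z_f$;*
- b) *a regular descent rule on $X=C$, with at most $3n\ln(1536D\kappa^3)+2$ queries, such that every $\psi_f$ is a merit function satisfying (P1) and (P2).*

*Proof* Dividing $f$ by $\theta$, suppose $\theta=1$. Fix $x^0\in C$. Stability gives

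$$\|y-z\|\le\|F(y)\|\le\kappa\|y-z\|,\qquad\langle F(y),y-z\rangle\ge\|F(y)\|^2/\kappa^2. \tag{6}$$

a) Put $\eta=1/(8\kappa)$ and consider on $C\times C$ the function

$$R(x,y)=\|F(y)\|/(2\eta)+\|x-y\|/(4D).$$

Any local minimizer of $R$ with value at most 2 equals $(z,z)$. Indeed, $x=y$ must hold, and (6) gives $\|y-z\|\le4\eta=1/(2\kappa)$. Hence

$$\|F(y)-JF(y)(y-z)\|\le\kappa\|y-z\|^2\le\|F(y)\|/2.$$

If $y\ne z$, this implies $\langle F(y),JF(y)(z-y)\rangle<0$. Moving $x$ and $y$ together towards $z$ would then decrease $R$.

Set $\rho=\eta^2/(2\kappa^2D^2)$, $r=\rho D/(4\kappa)$ and $\Delta=\rho r^2\le\rho D^2/2$. Given $w=(x,y_0,\dots,y_{n+1})\in X$, let $\pi(w)=x$, query the points $y_j$ and define

$$\ell_j(u)=\rho\|u-x^0\|^2+\langle F(y_j),u-y_j\rangle+\|F(y_j)\|^2/\kappa^2.$$

On $C$, each $\ell_j$ is $2\rho$-convex, Lipschitz with modulus $2\kappa D$ and bounded below by $-\kappa D^2$. By (6), $\ell_j(z)\le\rho D^2$.

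Let $P_j$ be the minimum of $\max_{i\ne j}\ell_i$ over $C$, and let $u_j$ be the unique minimizer. Both depend continuously on $w$ and do not depend on $y_j$, and $-\kappa D^2\le P_j\le\rho D^2$. Define

$$\Gamma_j=1+\frac{\rho D^2-P_j+\Delta\|y_j-u_j\|/(2D)}{2\kappa D^2}\in[1,2],\qquad\psi_f(w)=\min_j\min\{\Gamma_j,R(x,y_j)\}.$$

Let $w$ be a local minimizer of $\psi_f$. It also locally minimizes every term that attains the minimum. Suppose $\Gamma_j$ is such a term. Then $y_j=u_j$. Moreover, $\|F(y_j)\|>\eta$, since otherwise $R(x,y_j)<1\le\Gamma_j$. Therefore

$$\ell_j(u_j)\ge\eta^2/\kappa^2=2\rho D^2\ge P_j+\rho D^2.$$

If $u\in C$ is within distance $r$ of $u_j$, the Lipschitz bound gives $\ell_j(u)\ge P_j+\Delta$. For any other $u\in C$, strong convexity gives $\max_{i\ne j}\ell_i(u)\ge P_j+\Delta$. Thus $\max_i\ell_i\ge P_j+\Delta$ on all of $C$.

On the other hand, any $n+1$ of the $n+2$ convex sets $\{u\in C:\ell_i(u)\le\max_kP_k\}$ have a common point. By Helly's theorem, all of them do. So $P_k\ge P_j+\Delta$ for some $k$, which gives the contradiction $\Gamma_k<\Gamma_j$. The minimum is therefore attained by some $R(x,y_j)\le2$, and hence $x=y_j=z$ and $\psi_f(w)=0$.

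b) Now put $r=1/(32\kappa)$ and $\eta=r/24$. Start from the ball of radius $2D$ centred at $x^0$. Query the centre of gravity $y$ of the current body, and stop if $\|F(y)\|\le\eta$. Otherwise, intersect the body with the half-space $\{u:\langle F(y),y-u\rangle\ge0\}$ and repeat.

By (6), the ball of radius $\eta/\kappa^2$ centred at $z$ is never cut. A half-space whose boundary passes through the centre of gravity of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). Hence at most $3n\ln(1536D\kappa^3)$ cuts are made. The final point $\bar x$ does not depend on the argument of the rule, and $\|\bar x-z\|\le\|F(\bar x)\|\le\eta$.

The matrix $A=JF(\bar x)$ is within $\kappa\eta<1/2$ of $JF(z)$, so $\|A^{-1}\|\le2$. Let $E(x)=A^{-1}F(x)-(x-\bar x)$. On the ball of radius $r$ centred at $\bar x$,

$$\|JE\|\le2\kappa r=1/16,\qquad\|E\|\le2\eta+r/16=7r/48.$$

Take a smooth function $\omega$ with values in $[0,1]$ and $\|\nabla\omega\|\le3/r$, which vanishes outside this ball and equals 1 within distance $r/2$ of $\bar x$. The map

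$$\tilde F(x)=x-\bar x+\omega(x)E(x)$$

satisfies $\|J\tilde F-I\|\le1/16+7/16=1/2$ and $\tilde F(z)=0$. Thus $\tilde f(x,y)=\langle\tilde F(x),y-x\rangle$ is $\tfrac12$-c-monotone, and $z$ is the only solution of its Ky Fan inequalities. By the theorem recalled in Section 2, its gap function with $\alpha=1$ satisfies (P1) and (P2). The value and the direction at $x$ need one more query, at $x$. □

Regularity cannot be dropped from Theorem 1 e). Consider the convex set $X=\{(x,ty,t):x,y\in C,\ t\in[0,1]\}$ with $\pi(w)=x$, and the continuous function $1+t(R(x,y)-1)$, with $R$ as above. It needs one query, at $y$, and this point is discontinuous in $w$ at $t=0$. No point with $t=0$ is a local minimizer, since $R(x,z)<1$. A local minimizer with $t>0$ has $R(x,y)\le1$ and locally minimizes $R$, so $x=z$.

**Corollary 1** *Let $n$ be a positive multiple of 16, $C=[0,2]^n$, $\delta\in(0,1)$ and $\kappa=c_0n^6/\delta$. For the class of $(\theta,\kappa)$-stable bifunctions, the least number of queries*

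- a) *of a regular rule whose local minimizers all give the solution lies between $n/16$ and $n+2$;*
- b) *of a descent rule lies between $n/16$ and $O(n\log(n/\delta))$.*

This follows from Theorems 1 and 2, as $\theta$ can be changed by scaling $f$. The bounds concern one evaluation from scratch. Answers that are computed once and stored, like those that locate $\bar x$, count as queries. The logarithmic gap for descent rules remains open, as does the best dependence on $\kappa$ when the dimension is unrestricted.

## References

- Anagnostides I, Farina G, Sandholm T, Zhang BH (2025) A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
- Atserias A, Dalmau V (2008) A combinatorial characterization of resolution width. Journal of Computer and System Sciences 74(3):323–334
- Bigi G, Passacantando M (2017) Differentiated oligopolistic markets with concave cost functions via Ky Fan inequalities. Technical Report, Dipartimento di Informatica, Università di Pisa
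- Bigi G, Castellani M, Pappalardo M (2009) A new solution method for equilibrium problems. Optimization Methods and Software 24(6):895–911
- Buresh-Oppenheim J, Morioka T (2004) Relativized NP search problems and propositional proof systems. In: Proceedings of the 19th IEEE Conference on Computational Complexity, pp 54–67
- Fukushima M (1992) Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Mathematical Programming 53:99–110
- Gao R, Roghani M, Rubinstein A, Saberi A (2024) Hardness of approximate Sperner and applications to envy-free cake cutting. arXiv:2409.15713
- Grünbaum B (1960) Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics 10(4):1257–1261
- Hirsch MD, Papadimitriou CH, Vavasis SA (1989) Exponential lower bounds for finding Brouwer fixed points. Journal of Complexity 5(4):379–416
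- Li MH, Meng KW, Yang XQ (2025) Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. Journal of Global Optimization, DOI 10.1007/s10898-025-01558-6
- Lucidi S, Passacantando M, Rinaldi F (2022) Solving non-monotone equilibrium problems via a DIRECT-type approach. Journal of Global Optimization 83:699–725
- Matoušek J, Sharir M, Welzl E (1996) A subexponential bound for linear programming. Algorithmica 16:498–516
- McLennan A, Tourky R (2010) Simple complexity from imitation games. Games and Economic Behavior 68(2):683–688
- Mertikopoulos P, Zhou Z (2019) Learning in games with continuous action sets and unknown payoff functions. Mathematical Programming 173:465–507
- Pappalardo M, Mastroeni G, Passacantando M (2016) Merit functions: a bridge between optimization and equilibria. Annals of Operations Research 240(1):271–299
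- Peng JM (1997) Equivalence of variational inequality problems to unconstrained minimization. Mathematical Programming 78:347–355
- Zhu DL, Marcotte P (1993) Modified descent methods for solving the monotone variational inequality problem. Operations Research Letters 14(2):111–120
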